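# Instance Optimal Best Arm Identification for Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification for $N$ agents that form $M$ unknown clusters, where each cluster faces its own $K$-armed bandit and has its own best arm. We determine the sample complexity of every such instance, at every confidence level $\delta\le 0.1$, up to logarithmic factors that do not depend on $\delta$. It is $\Lambda\log(1/\delta)+D$. Here $\Lambda$ is the value of an explicit linear program and measures the cost of verifying the answer. The term $D$ is the value of a packing problem and measures the cost of finding each agent's cluster. Asymptotic lower bounds do not detect $D$, although it can exceed $\Lambda$ by a factor of order $M$.

We then determine how closely a single algorithm can approach this complexity. A computationally efficient algorithm that knows only $M$ and $\delta$ does so within an explicit factor $\rho$, which depends only on $K$ and the cluster sizes. For fixed $\delta$, this factor is optimal up to logarithms for every profile of sizes. For clusters of equal size $n$ it is of order $1+\min\{n,K/n\}$. Thus instance optimality is attainable when $n\ge K$, while every algorithm loses a factor of about $\sqrt K$ when $n\approx\sqrt K$.

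## 1 Introduction

For one bandit, the cost of best arm identification (BAI) is understood instance by instance. Up to logarithmic factors, it is the sum of the inverse squared gaps times $\log(1/\delta)$, and successive elimination attains it without knowing the gaps [7, 13]. A platform with many users can hope to pay less per user, because users with the same tastes can share their exploration.

Yash, Karamchandani and Ghosh [23] formalized this setting. There are $N$ agents in $M$ hidden clusters, different clusters have different best arms, and a central learner must find the best arm of every agent. Their algorithms `Cl-BAI`, `BAI-Cl` and `BAI-Cl++` take a separation parameter $\eta$ as input. The last is shown to be minimax optimal when $M$ is constant and $N$ is large. They also give an instance-dependent lower bound, without a matching upper bound.

This leaves two basic questions. *How many pulls does a given instance require? Can one algorithm achieve that number on all instances?*

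Gaps and $\eta$ do not answer them. An arm with poor rewards may be the best one for telling clusters apart. The arm that confirms an agent's cluster may depend on that cluster, so confirming a guess can be much cheaper than making it. The informative arms and the small clusters must also be discovered. We answer both questions up to logarithmic factors.

### 1.1 Our Contributions

*Instance Complexity:* Let $\mathrm{OPT}(\nu,\delta)$ be the cost on an instance $\nu$ of the best correct algorithm designed for $\nu$, when the agents are presented in random order. We prove
$$\mathrm{OPT}(\nu,\delta)=\widetilde\Theta\big(\Lambda(\nu)\log(1/\delta)+D(\nu)\big)$$
for all $M,N,K$, all cluster sizes and all means with distinct best arms (Corollary 6.2).

*Algorithm Design:* Our algorithm `DSV` knows neither the means, nor the sizes, nor $\eta$. It uses $\widetilde O(\rho)\cdot\mathrm{OPT}(\nu,\delta)$ pulls (Theorem 5.2). The factor $\rho$ is constant if the clusters have comparable sizes and at least $K$ agents each. It is also constant if every cluster has at least $MK$ agents. On simple instances, the result improves the bounds of [23] by a factor of nearly $M/\eta^2$.

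*Lower Bound and Optimality:* For fixed $\delta$, no algorithm can improve on $\rho$ by more than logarithmic factors, even if it knows the cluster sizes within a factor of two (Theorem 6.3). This identifies the populations for which instance optimality is possible.

## 2 Problem Setup

An instance assigns to each of $N$ agents a mean vector in $(0,1)^K$ with a unique largest coordinate. It is *admissible* if at most $M$ distinct vectors occur, where $2\le M\le K$ is known. At each step the learner chooses an agent and an arm, and observes the mean plus independent standard Gaussian noise. Our upper bounds use only that the noise is $1$-subGaussian.

The learner stops after $T$ pulls and names an arm for each agent. Throughout, $\delta\in(0,0.1]$. An algorithm is *$\delta$-PC* if, on every admissible instance, the probability that it stops and names a wrong arm for some agent is at most $\delta$.

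We measure sample complexity on the instances considered in [23], which we call *separated*.

**Assumption 2.1.** Exactly $M$ vectors $\mu_1,\dots,\mu_M$ occur, and their best arms $k_1^*,\dots,k_M^*$ are distinct.

Cluster $m$ has $n_m$ agents, with $n_1\ge\dots\ge n_M\ge1$. Let $\Delta_{m,k}=\mu_{m,k_m^*}-\mu_{m,k}$ for $k\neq k_m^*$, and let $\Delta_{m,k^*_m}$ be the smallest of these gaps. Put
$$H_m=\sum_k\Delta_{m,k}^{-2},\qquad \eta=\min_{m\ne m'}\Delta_{m,k^*_{m'}},\qquad d_k(m,m')=|\mu_{m,k}-\mu_{m',k}|.$$
Let $\Delta_{\min}$ be the smallest gap and $L=\log(NK/\Delta_{\min})$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide fixed powers of $L$, but never a dependence on $\delta$.

**The benchmark.** Let $\bar T(\mathcal A,\nu)$ be the expected number of pulls of an algorithm $\mathcal A$ when the agents of $\nu$ are relabeled uniformly at random. Define
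$$\mathrm{OPT}(\nu,\delta)=\inf\{\bar T(\mathcal A,\nu):\mathcal A\text{ is }\delta\text{-PC}\}.$$
The algorithm in this infimum may be designed with full knowledge of all the $\mu_m$ and $n_m$.

**Verification complexity.** Let $\Lambda=\Lambda(\nu)$ be the minimum of $\sum_{m,k}n_mw_{m,k}$ over $w\ge0$ satisfying
$$n_mw_{m,k}\,\Delta_{m,k}^2\ge1\quad\text{for all }m,k,\tag{1}$$
$$\sum_k\min\{w_{m,k},\,n_{m'}w_{m',k}\}\,d_k(m,m')^2\ge1\quad\text{for all }m\ne m'.\tag{2}$$
Think of $w_{m,k}$ as the pulls of arm $k$ by one agent of cluster $m$. Constraint (1) verifies the best arm of a cluster. Constraint (2) compares one agent of cluster $m$ with the pooled data of cluster $m'$.

**Search complexity.** For $A\subseteq[M]$ with $|A|\ge2$, let
$$v(A)=\max_k\ \operatorname{Var}_{m\sim\mathrm{Unif}(A)}(\mu_{m,k}).$$
A *packing* is a list $A_1,A_2,\dots$ of such sets, with repetitions allowed, in which each $m$ occurs at most $n_m$ times. Define
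$$D=D(\nu)=\max_{\text{packings}}\ \sum_t\frac{|A_t|}{v(A_t)}.$$

**Price of adaptation.** Finally, let
$$\theta=\max_{j\in[M]}\min\{jK,n_j\},\qquad \rho=1+\frac{\theta}{n_M}+\max_{m<M}\min\Big\{n_m,\frac K{n_m}\Big\}.$$
The second term of $\rho$ comes from finding a rare cluster. The third comes from finding informative arms.

## 3 Related Work

*Best arm identification:* Garivier and Kaufmann [9] obtained the exact complexity of one bandit as $\delta\to0$. At moderate confidence, benchmarks that average over permutations were developed by Chen, Li and Qiao [3] and by Simchowitz, Jamieson and Recht [21]. We apply that idea to agents. The strategy of guessing at constant confidence and then verifying is due to Karnin [12].

*Clustered bandits:* The closest work is [23]. We borrow its use of representatives, and of elimination restricted to their best arms. Pal et al. [20] studied regret under incoherence conditions. Lee et al. [14] found the worst-case rate $\widetilde\Theta(M(N+K)/\varepsilon^2)$ for learning an $\varepsilon$-optimal policy, and Lu and Zhang [15] recently settled the minimax regret. These results do not describe the cost of an individual instance.

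*Clustering with bandit feedback:* Yang, Zhong and Tan [22] give asymptotically optimal procedures when a pull reveals a whole vector. Graf, Thuot and Verzelen [10] give non-asymptotic bounds for two groups when a pull reveals one coordinate. The costs of finding a rare group and a useful coordinate already appear in their work.

*Active hypothesis testing:* Classifying one agent among known bandits is Chernoff's problem [4]; see [8, 16, 17]. Our search is a cost-sensitive form of greedy splitting [5]. The new step is that its failures form a packing, which we also prove to be a lower bound. That proof uses a direct product argument in the style of [6, 19].

## 4 Algorithm I: `SV`

*Search then Verify* (`SV`) is designed for given means and sizes, and bounds $\mathrm{OPT}$ from above. We first describe the tools it shares with our second algorithm.

**Probes and tables.** A *probe* is a pair $(k,s)$ of an arm and an integer scale $s\ge0$. Its *cost* is $4^s$, and the cost of a set of probes is the sum of their costs. The probe *separates* $m$ and $m'$ if $d_k(m,m')\ge2^{-s}$.

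A *table* with parameter $\alpha$ has one entry for each agent and probe. The entry is the average of
$$\big\lceil200\cdot4^s\log(4NK(s+1)^2/\alpha)\big\rceil$$
pulls, made when it is first read. The table is *accurate* if, for all $s$, every entry of scale $s$ is within $0.1\cdot2^{-s}$ of its mean. By a union bound, this has probability at least $1-\alpha$. We use a table $X$ with $\alpha=0.01$ for guessing, and a table $Y$ for verification.

Two values at scale $s$ *agree* if they differ by at most $0.2\cdot2^{-s}$. A *certificate* for $m$ is a set of probes that contains, for each $m'\ne m$, a probe with $d_k(m,m')\ge0.6\cdot2^{-s}$. Accurate values from the same cluster always agree. Accurate values from $m$ and $m'$ disagree on such a probe.

**Successive elimination.** The procedure $\mathrm{SE}(i,\mathcal K)$ starts with the arms in $\mathcal K$. For $s=0,1,\dots$ it reads agent $i$'s entries for the remaining arms, and discards those more than $0.4\cdot2^{-s}$ below the largest. It returns the last remaining arm.

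**Restarts.** Both algorithms make attempts $a=1,2,\dots$ with fresh tables and randomness, until one attempt gives an output. In attempt $a$, the table $Y$ has parameter $\delta/(2a^2)$. The attempt is aborted if its pulls or its cost would exceed $2^a$.

**Search.** Each cluster has reference values $\hat\mu_m(k,s)$ and a counter $u_m$, initially $1$. Its *class* is $\lfloor\log_2u_m\rfloor$. Once it has a certificate $C_m$, it also has a *level* $b_m$. The level is set to the least power of $4$ that is at least $\mathrm{cost}(C_m)$, and is reset to this value whenever the class changes. Counters and levels persist from one agent to the next. Each algorithm specifies which clusters are *open*.

A probe $(k,s)$ *splits $A$ at level $b$* if $4^s\le b$ and every closed interval of length $0.4\cdot2^{-s}$ misses at least a fraction $4^s/(2b)$ of the values $\hat\mu_m(k,s)$, $m\in A$.

> **Algorithm 1: Search$(i)$**
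>
> For $b=1,4,16,\dots$, while some open cluster has level at least $b$, and for $j=0,\dots,\lfloor\log_2N\rfloor$:
>
> 1. Let $A$ be the set of open clusters of class $j$ and level $b$.
> 2. While $|A|\ge2$:
>    - If some $(k,s)$ splits $A$ at level $b$, read $X(i,k,s)$. Delete from $A$ every $m$ for which $\hat\mu_m(k,s)$ disagrees with it.
>    - Otherwise call $A$ *stuck at $(j,b)$*. Raise the levels of its members to $4b$ and set $A=\emptyset$.
> 3. If $A=\{m\}$ and agent $i$ agrees with $\hat\mu_m$ on all of $C_m$, return $m$.

For verification, we round the linear program so that each comparison uses one probe.

**Proposition 4.1.** There are probes $\pi(m,m')$ separating $m$ and $m'$, for all $m\ne m'$, such that the sets $P_m=\{\pi(m,m'):m'\ne m\}$ and $P'_m=\{\pi(m',m):m'\neq m\}$ satisfy
$$\sum_m\big(n_m\,\mathrm{cost}(P_m)+\mathrm{cost}(P_m')\big)=\widetilde O(\Lambda).$$

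> **Algorithm 2: One attempt of `SV`**
>
> 1. Set $\hat\mu_m(k,s)=\mu_{m,k}$ and $C_m=P_m$. All clusters are always open.
> 2. For each agent $i$, label it with $m=\mathrm{Search}(i)$ and set $u_m\leftarrow\min\{u_m+1,n_m\}$. Abort if a search gives no answer.
> 3. Choose an agent $r_m$ with each label, aborting if there is none. Compute $\hat k_m=\mathrm{SE}(r_m,[K])$ on $Y$. Abort unless these arms are distinct.
> 4. For each agent labeled $m$ and each $m'\ne m$, check that it disagrees with $r_{m'}$ on $\pi(m,m')$ in $Y$. Abort if a check fails.
> 5. Output $\hat k_m$ for every agent labeled $m$.

**Theorem 4.2.** `SV` is $\delta$-PC, whichever separated instance it was designed for.

**Theorem 4.3.** On every relabeling of the instance it was designed for, `SV` satisfies
$$\mathbb E[T]=\widetilde O\big(\Lambda\log(1/\delta)+D\big).$$

## 5 Algorithm II: `DSV`

*Discover, Search, Verify* (`DSV`) receives only $M$ and $\delta$.

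Two procedures *race* if we always execute the pending read of the one whose total cost, including that read, is smaller. The first answer ends the race. If one procedure ends without an answer, the other continues. Entries of representatives that are consulted in a scan (defined next) or a search do not count in the race. They are charged only once per run of Discover, and once in the second phase.

The first task is to find one representative of each cluster. An agent is abandoned when many earlier agents have already resembled the same representative.

> **Algorithm 3: Discover$(I,\tau)$**
>
> Start with no representatives and all counters $z(r,s)=0$. For each $i\in I$, race $\mathrm{SE}(i,[K])$ on $X$ against the following *scan*. For $s=0,1,\dots$:
>
> 1. Read $X(i,k,s)$ for all $k$.
> 2. Look for a representative $r$ with $K4^s\le h(r)$ that agrees with $i$ on all these probes. If there is one, choose it and increment $z(r,s)$. If now $4^sz(r,s)>\tau$, *drop* $i$ and end the race.
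>
> If SE returns an arm not returned before, make $i$ a representative and let $h(i)$ be the cost of that call of SE. Succeed when there are $M$ representatives.

Given representatives $r_1,\dots,r_M$, set $\hat\mu_m(k,s)=X(r_m,k,s)$. For fixed $m$, a probe *covers* $m'$ if $|\hat\mu_m(k,s)-\hat\mu_{m'}(k,s)|\ge0.8\cdot2^{-s}$. The next procedure finds a certificate while examining only a few clusters at the fine scales. In it, $C_0$ is a large absolute constant.

> **Algorithm 4: Certify$(m)$**
>
> Start with $R=[M]\setminus\{m\}$ and $C_m=\emptyset$. For $c=1,4,16,\dots$, put $\sigma=1+\log_4c$ and perform the following *sweep* $\lceil3\sigma\log M\rceil$ times:
>
> 1. For each $s<\sigma$, put $q=c4^{-s}$ and draw $\lceil C_0\sigma^2q\log(K\sigma)\rceil$ independent uniform elements of $R$. Read all reference values of scale $s$ for these clusters and for $m$. Greedily choose $q$ probes of scale $s$, repetitions allowed, to cover as many draws as possible. Add them to $C_m$.
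> 2. Read the new probes on all representatives and delete the covered clusters from $R$. If $R=\emptyset$, return $C_m$.

Learning a cluster in detail pays off only if it has enough members. We use the rent-or-buy principle [11]: spending on a cluster is limited to the order of what plain elimination would have cost on its members so far.

> **Algorithm 5: One attempt of `DSV`**
>
> **First phase.** For each $p\in\{1,\frac12,\dots,2^{-\lceil\log_2N\rceil}\}$, form $I_p$ by keeping each agent independently with probability $p$. For $Q=1,2,4,\dots$, run Discover$(I_p,\tau)$ with cost limit $Q$, for all $p$ and all $\tau\in\{1,2,4,\dots,Q\}$. Stop at the first success. Let $\mathcal K^*$ be the set of $M$ arms found.
>
> **Second phase.** Let $h_m$ be the cost of $\mathrm{SE}(r_m,\mathcal K^*)$ on $X$.
>
> 1. Initially, and whenever $u_m$ increases, continue Certify$(m)$ until it returns or its total cost would exceed $u_mh_m$.
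> 2. Cluster $m$ is open when Certify$(m)$ has returned and $Kb_m\le u_mh_m$.
> 3. For each non-representative $i$, race Search$(i)$ against $\mathrm{SE}(i,\mathcal K^*)$ on $X$. Either answer names a cluster $m$. Label $i$ with $m$ and increment $u_m$.
>
> **Third phase** (on $Y$). Compute $\hat k_m=\mathrm{SE}(r_m,[K])$, and abort unless these arms are distinct. Assign $\hat k_m$ to $r_m$. For each $m$:
>
> 1. If Certify$(m)$ has returned and $(u_m+M)\,\mathrm{cost}(C_m)\le u_mh_m$, check that each agent labeled $m$ disagrees with every $r_{m'}$, $m'\ne m$, somewhere on $C_m$. Abort if a check fails. Assign $\hat k_m$ to these agents.
> 2. Otherwise assign $\mathrm{SE}(i,\{\hat k_1,\dots,\hat k_M\})$ to each agent $i$ labeled $m$.
>
> Output the assigned arms.

**Theorem 5.1.** `DSV` is $\delta$-PC.

**Theorem 5.2.** On every separated instance, `DSV` satisfies
$$\mathbb E[T]=\widetilde O\Big(\rho\,\big(\Lambda\log(1/\delta)+D\big)\Big).\tag{3}$$
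It also satisfies
$$\mathbb E[T]=\widetilde O\Big(\sum_m\frac{n_m}{n_M}H_m+\Big(\sum_mH_m+\frac{NM}{\eta^2}\Big)\log\frac1\delta\Big).\tag{4}$$

**Remark 5.3 (Comparison with earlier algorithms).** For comparable cluster sizes, (4) recovers the guarantee of `BAI-Cl` up to logarithms, without knowledge of $\eta$. Bound (3) can be much smaller.

To see this, take equal sizes and $\mu_{m,k}=\frac12+\Delta\mathbf 1\{k=m\}$ with $\Delta\le\frac18$. Here $v(A)\asymp\Delta^2/|A|$, and
$$\Lambda\asymp(MK+N)/\Delta^2,\qquad D\asymp NM/\Delta^2.$$
Now append $\lceil\log_2M\rceil$ poor arms, with means $\frac18$ or $\frac38$ according to the binary digits of $m-1$. This leaves $\eta$ unchanged and changes each $H_m$ by at most a constant factor. But now $v(A)\gtrsim1/\log M$, and
$$\Lambda\lesssim MK/\Delta^2+N\log M,\qquad D\lesssim N\log M.$$
For large $N$ and fixed $\delta$, `DSV` uses $\widetilde O(N)$ pulls. All three upper bounds in [23] remain at least of order $NM/\Delta^2$.

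**Remark 5.4 (Computation and communication cost).** `DSV` never computes $\Lambda$ or $D$. Attempt $a$ takes time polynomial in $N$, $K$ and its budget $2^a$. In that attempt each agent sends $O(Ka)$ real numbers, one per table entry used. The protocol is interactive, and we make no claim that its communication is optimal.

**Remark 5.5 (Other instances).** Our algorithms need not stop if Assumption 2.1 fails. Alternating their pulls with independent elimination on every agent, at confidence $\delta/2$ each, ensures that they stop with probability at least $1-\delta$. This changes our bounds only by a constant factor.

## 6 Lower Bound

**Theorem 6.1.** For every separated instance $\nu$ and every $\delta$-PC algorithm $\mathcal A$,
$$\bar T(\mathcal A,\nu)\ge\max\Big\{2\Lambda\log\frac1{2.4\delta},\ \frac D{8000}\Big\}.$$
The second bound requires correctness only on the relabelings of $\nu$.

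Combining this with Theorems 4.2, 4.3 and 5.2 gives our main result.

**Corollary 6.2.** For every separated instance and every $\delta\le0.1$,
$$\mathrm{OPT}(\nu,\delta)=\widetilde\Theta\big(\Lambda\log(1/\delta)+D\big),$$
and `DSV` uses $\widetilde O(\rho)\cdot\mathrm{OPT}(\nu,\delta)$ pulls in expectation.

The factor $\rho$ is necessary.

**Theorem 6.3.** Fix $K\ge M\ge2$ and sizes $n_1\ge\dots\ge n_M\geq 1$ with sum $N$. For every $\delta$-PC algorithm $\mathcal A$, there is a separated instance $\nu$ with $N$ agents, cluster sizes within a factor of two of the given ones, and $\Delta_{\min}\ge(64NK)^{-1/2}$, such that
$$\bar T(\mathcal A,\nu)\gtrsim\rho\,\big(\Lambda(\nu)+D(\nu)\big).$$
Consequently,
$$\frac{\bar T(\mathcal A,\nu)}{\mathrm{OPT}(\nu,\delta)}\ge\frac{\rho}{\operatorname{polylog}(NK)\,\log(1/\delta)}.$$

**Remark 6.4 (Optimality of `DSV`).** Changing the sizes by a factor of two changes $\rho$ by at most a constant factor. Hence, for $\delta$ fixed or inverse polynomial in $NK$, `DSV` has the best possible ratio to $\mathrm{OPT}$ up to logarithms. For equal sizes $n$, we have $\rho\asymp1+\min\{n,K/n\}$.

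**Remark 6.5 (What remains open).** We have not optimized the powers of $L$, or determined the best ratio for much smaller $\delta$. Our sample bounds do not cover clusters that share a best arm. Finally, $\mathrm{OPT}$ concerns algorithms that receive no separation promise. Such a promise can reduce the term $\Lambda$, although by Theorem 6.1 it cannot remove $D$.

## A Appendix

### A.1 Preliminaries

Besides the inequalities of Hoeffding and Pinsker [2], we use two published facts.

*Greedy coverage [18].* Choosing $q$ sets greedily covers at least $1-1/e$ times as many elements as the best $q$ sets.

*Change of measure [13, Lemma 1].* Let $\nu,\nu'$ be Gaussian instances. Let $T_{i,k}$ count the pulls up to a stopping time $T$, and let $E\subseteq\{T<\infty\}$ be determined at that time. Then
$$\tfrac12\sum_{i,k}\mathbb E_\nu[T_{i,k}]\,(\nu_{i,k}-\nu'_{i,k})^2\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big).\tag{5}$$
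If $T$ may be infinite, apply the lemma to $\min\{T,t\}$ and let $t\to\infty$. We have $\mathrm{kl}(x,y)\ge2(x-y)^2$. Also $\mathrm{kl}(x,y)\ge\log\frac1{2.4\delta}$ when $x\ge1-\delta$ and $y\le\delta$.

Let $\gamma_m=\min_{m'\ne m}\max_kd_k(m,m')$. Arms $k^*_m$ and $k^*_{m'}$ are ordered oppositely in clusters $m$ and $m'$, so $\gamma_m\ge\Delta_{m,k^*_m}/2$. Together with (1) and (2), this gives
$$\gamma_m^{-2}\le4H_m,\qquad\sum_mH_m\le\Lambda,\qquad\sum_mn_m\gamma_m^{-2}\le\Lambda.\tag{6}$$
For $m,m'\in A$ and any $k$, we also have
$$v(A)\ge d_k(m,m')^2/(2|A|).\tag{7}$$
In particular $v(A)\ge\Delta_{\min}^2/(8M)$ and $D\le8NM/\Delta_{\min}^2$. The constant choice $w=4/\Delta_{\min}^2$ is feasible, so $\Lambda\le4NK/\Delta_{\min}^2$.

Every cost bound $Q$ below therefore has $\log Q=O(L)$. A cost of $Q$ on a table with parameter $\alpha\le0.1$ thus means $\widetilde O(Q\log(1/\alpha))$ pulls.

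**Proposition A.1.** On an accurate table, SE returns the agent's best arm whenever $\mathcal K$ contains it. For an agent of cluster $m$, its cost is of order $H_m$ if $\mathcal K=[K]$. If $\mathcal K=\{k_1^*,\dots,k_M^*\}$, its cost is of order
$$H_m^\circ:=\sum_{m'\ne m}\Delta_{m,k^*_{m'}}^{-2}\le\min\{H_m,M/\eta^2\}.$$

*Proof.* The best arm is never more than $0.2\cdot2^{-s}$ below the largest entry. An arm with gap $\Delta$ is discarded once $\Delta>0.6\cdot2^{-s}$, and only if $\Delta>0.2\cdot2^{-s}$. Its last scale therefore has $4^s\asymp\Delta^{-2}$. The best arm is read as long as the last of the others. Summing geometric series gives both the upper and the lower cost bounds. ∎

**Proposition A.2.** Suppose that, when $Y$ has parameter $\alpha\le0.1$, an uncapped attempt gives an output within $Q_1\log(1/\alpha)+Q_2$ pulls and cost, with probability at least $3/4$. Suppose $Q_1\ge2$. Then the restarted algorithm has
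$$\mathbb E[T]\lesssim Q_1\log(Q_1/\delta)+Q_2.$$

*Proof.* There is $a_0$, with $2^{a_0}$ of the stated order, such that $2^a\ge Q_1\log(2a^2/\delta)+Q_2$ for all $a\ge a_0$. Attempt $a>a_0$ is reached with probability at most $4^{-(a-a_0)}$ and uses at most $2^a$ pulls. Sum over $a$. ∎

### A.2 Proof of Proposition 4.1

We use the random scaling of precision sampling [1]. Let $w$ attain $\Lambda$. Put $\omega=6\log M$ and $\xi_k=\min\{\omega/U_k,2K\}$, where the $U_k$ are independent and uniform on $(0,1)$. Then $\mathbb E\xi_k\le\omega(1+\log2K)$.

Fix $m\ne m'$ and let $x_k$ be the $k$-th summand in (2). The summands with $x_k\ge1/(2K)$ total at least $1/2$. For each of them, $\xi_kx_k\ge1$ holds with probability $\min\{1,\omega x_k\}$. Hence no arm has $\xi_kx_k\ge1$ with probability at most $e^{-\omega/2}=M^{-3}$.

A union bound over pairs gives failure probability at most $1/4$. By Markov's inequality, some realization therefore provides such an arm for every pair and has
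$$\sum_{m,k}n_m\xi_kw_{m,k}\le2\omega(1+\log2K)\Lambda.$$

For each pair take such an arm $k$, and the least $s$ with $2^{-s}\le d_k(m,m')$. Set $\pi(m,m')=(k,s)$. Then
$$4^s\le4\,d_k(m,m')^{-2}\le4\xi_k\min\{w_{m,k},n_{m'}w_{m',k}\}.$$
Distinct probes on one arm have geometrically increasing costs. Thus $\mathrm{cost}(P_m)\lesssim\sum_k\xi_kw_{m,k}$ and $\mathrm{cost}(P'_m)\lesssim n_m\sum_k\xi_kw_{m,k}$. ∎

### A.3 Proof of Theorems 4.2 and 5.1

Consider any admissible instance. With probability at least $1-\sum_a\delta/(2a^2)\ge1-\delta$, all the tables $Y$ are accurate. Assume this, and consider an attempt that gives an output.

Its $M$ representatives have distinct best arms $\hat k_m$, and hence distinct mean vectors. By admissibility, every agent has one of these vectors. An agent that disagrees with each $r_{m'}$, $m'\ne m$, must have the vector of $r_m$, so $\hat k_m$ is correct for it. Every agent's best arm lies in $\{\hat k_1,\dots,\hat k_M\}$, so elimination on that set is also correct. ∎

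### A.4 Proof of Theorem 4.3

The next two propositions apply to both algorithms. Assume that $X$ is accurate, that the reference values have the same accuracy, and that every $C_m$ in use is a certificate.

**Proposition A.3.** If $A$ is stuck at $(j,b)$, then $v(A)\le(1+2\log_4b)/b$ and $\log b=O(L)$. For fixed $(j,b)$, the stuck sets are disjoint, and
$$\sum_{A\text{ stuck at }(j,b)}2^jb\,|A|=\widetilde O(D).$$

*Proof.* Write $b=4^S$. Fix an arm $k$, and let $z$ be a median of $(\mu_{m,k})_{m\in A}$.

For $s\le S$, the probe $(k,s)$ does not split $A$. So some interval of length $0.6\cdot2^{-s}$ misses less than a fraction $4^s/(2b)\le1/2$ of the true means. This interval contains $z$. Hence at most a fraction $4^s/(2b)$ of the means are farther than $2^{-s}$ from $z$. All of them are within $1$ of $z$, so
$$\frac1{|A|}\sum_{m\in A}(\mu_{m,k}-z)^2\le4^{-S}+\sum_{s=1}^S4^{-(s-1)}\frac{4^s}{2b}=\frac{1+2S}b.$$
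This bounds $v(A)$. Since $v(A)\ge\Delta_{\min}^2/(8M)$, it also gives $S=O(L)$.

The level of a cluster never decreases while it stays in class $j$. Therefore the sets stuck at $(j,b)$ are disjoint. Their members have $n_m\ge u_m\ge2^j$. Listing each set $2^j$ times gives a packing, which proves the last claim. ∎

Call an agent *regular* if its cluster is open throughout its processing.

**Proposition A.4.** Search never returns a wrong cluster, and it does not end without an answer on a regular agent. The total cost of the reads on regular agents is
$$\widetilde O\Big(D+\sum_mn_m\,\mathrm{cost}(C_m)\Big),$$
where the sum is over clusters with a certificate.

*Proof.* Step 3 accepts an agent exactly when it belongs to $m$. Step 2 never deletes the true cluster. So, for a regular agent of cluster $m$, the pass $b=b_m$ either returns $m$ or raises $b_m$.

A read of cost $4^s$ multiplies $|A|$ by at most $\exp(-4^s/(2b))$. Step 2 therefore costs at most $2b\log M+b$, and Step 3 costs at most $b$. Summing over classes and passes, the agent costs $\widetilde O(b_m)$, where $b_m$ is the level at the end of its processing. The same bound covers a racing SE.

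At most $2^j$ agents of cluster $m$ are processed while it is in class $j$. Its highest level in that class is either at most $4\,\mathrm{cost}(C_m)$, or equals $4b$ for a set stuck at $(j,b)$ that contains $m$. The first case contributes $\widetilde O(\sum_mn_m\mathrm{cost}(C_m))$. The second contributes $\widetilde O(D)$, by Proposition A.3 summed over the $O(L^2)$ pairs $(j,b)$. ∎

In `SV`, both tables are accurate with probability at least $0.89$, and every agent is regular. By Propositions 4.1 and A.4, all labels are then correct and cost $\widetilde O(\Lambda+D)$ on $X$. All checks pass, and the cost on $Y$ is
$$\lesssim\sum_m\big(H_m+n_m\mathrm{cost}(P_m)+\mathrm{cost}(P_m')\big)=\widetilde O(\Lambda).$$
Proposition A.2 completes the proof. ∎

### A.5 Proof of Theorem 5.2

We regard $X$ as drawn in advance, and condition on an accurate realization.

**Proposition A.5.** With probability at least $0.96$, the first phase finds one representative of each cluster at cost
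$$\widetilde O\Big(\min\Big\{\rho\Lambda,\ \sum_m\frac{n_m}{n_M}H_m\Big\}\Big).$$

*Proof.* Any successful run is correct by Proposition A.1. Suppose $I$ contains $x_m\ge1$ agents of each cluster $m$. Put $\Gamma=\sum_mx_m\gamma_m^{-2}$, and let $\tau$ be the power of two in $[\Gamma,2\Gamma)$.

*Claim 1: an agent whose cluster has no representative is never dropped.*

Suppose such an agent increments $z(r,s)$. Every agent counted by $z(r,s)$ has a mean vector within $0.4\cdot2^{-s}$ of that of $r$, in every coordinate. At least one of them is outside the cluster of $r$. So each counted agent, whether or not it is in the cluster of $r$, belongs to a cluster with $\gamma_m\le2^{-s}$. Hence $4^sz(r,s)\le\Gamma\le\tau$.

*Claim 2: Discover$(I,\tau)$ succeeds at cost $\lesssim\sum_m\big(H_m+\min\{x_mH_m,LK\tau\}\big)$.*

Success follows from Claim 1. By the race, each agent of cluster $m$ costs $O(H_m)$. The consulted entries of $r_m$ cost $O(h(r_m))=O(H_m)$.

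Consider a later agent $i$ of cluster $m$. Let $s_i$ be the number of scales with $K4^s\le h(r_m)$ that its scan completes without dropping it. Either the race ends by scale $s_i$, or $K4^{s_i}>h(r_m)\asymp H_m$. In both cases the agent costs $O(K4^{s_i})$.

If $4^{s_i}>4\gamma_m^{-2}$, then at scale $s=s_i-1$ the only representative that agrees with $i$ is $r_m$. So $i$ incremented $z(r_m,s)$ and was not dropped. At most $\tau/4^s$ agents do this, and there are $O(L)$ relevant scales. Therefore $\sum_i4^{s_i}\lesssim\Gamma+L\tau$ within the cluster, which proves the claim.

Now let $p$ be the least power of two that is at least $\min\{1,\log(100M)/n_M\}$, and take $I=I_p$. With probability at least $0.99$, it meets every cluster. By Markov's inequality and (6), each of the following also holds with probability at least $0.99$:
$$\Gamma\le100p\Lambda,\qquad\sum_{m:\,n_m\le\theta}x_mH_m\le100p\theta\Lambda,\qquad\sum_mx_mH_m\le100p\sum_mn_mH_m.$$

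If exactly $j\ge1$ clusters have $n_m>\theta$, then $\min\{jK,n_j\}\le\theta<n_j$, so $jK\le\theta$. Use the bound $LK\tau$ for these clusters and $x_mH_m$ for the others. Claim 2 gives cost $\widetilde O(\Lambda+p\theta\Lambda)=\widetilde O(\rho\Lambda)$. Using $x_mH_m$ for all clusters gives the other bound.

Both bounds also dominate $\tau$ up to a constant, by (6). The loops over $Q$, $p$ and $\tau$ add a factor $O(L^2)$. ∎

Let $V_m$ be the least cost of a set of probes that separates $m$ from every other cluster. By Proposition 4.1, and by taking the union of the optimal sets for $m<M$,
$$\sum_mn_mV_m=\widetilde O(\Lambda),\qquad V_M\le\sum_{m<M}V_m.\tag{8}$$

**Proposition A.6.** With probability at least $0.99$, for all $m$, an uninterrupted run of Certify$(m)$ costs $\widetilde O(KV_m)$ and returns a certificate of cost $\widetilde O(V_m)$.

*Proof.* A probe that separates $m$ and $m'$ covers $m'$. A probe that covers $m'$ has $d_k(m,m')\ge0.6\cdot2^{-s}$, so the returned set is a certificate. As $M\le K$, a sweep costs $\widetilde O(Kc)$ and adds cost at most $\sigma c$ to $C_m$. It suffices to prove termination by the first $c\ge V_m$.

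For this $c$, an optimal separating set uses only scales $s<\sigma$, and at most $q=c4^{-s}$ probes of scale $s$. In each sweep, its probes of some single scale cover at least a fraction $1/\sigma$ of $R$. Fix that scale.

There are at most $K^q$ choices of $q$ probes. By Hoeffding's inequality, the sample estimates the covered fraction of $R$ within $1/(8\sigma)$ for all of them, except with probability $2K^q(K\sigma)^{-C_0q/32}$. For large $C_0$, these probabilities sum to at most $0.01$ over all $m$ and all sweeps at this $c$.

On the good event, the greedy choice covers a fraction of $R$ of at least
$$\Big(1-\frac1e\Big)\frac7{8\sigma}-\frac1{8\sigma}\ge\frac1{3\sigma}.$$
After $\lceil3\sigma\log M\rceil$ sweeps, $|R|<1$. ∎

Assume the events of Propositions A.5 and A.6. Then $h_m\asymp H_m^\circ$, and all labels are correct.

Call $m$ *small* if $n_m\le\rho$. Call it *large* if it is not small and $K\le\rho n_m$. By the definition of $\rho$, every $m<M$ is small or large. If $M$ is neither, then no cluster is small, so every $m<M$ is large.

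Put $W_m=\min\{n_mh_m,KV_m\}$. For small $m$ we have $W_m\lesssim\rho H_m$. For large $m$ we have $KV_m\le\rho n_mV_m$. If $M$ is neither, the second part of (8) gives $W_M\le\rho\sum_{m<M}n_mV_m$. Hence
$$\sum_mW_m=\widetilde O(\rho\Lambda).\tag{9}$$

**Proposition A.7.** For each $(j,b)$,
$$\sum_{A\text{ stuck at }(j,b)}Kb\,|A|=\widetilde O\big(\rho(\Lambda+D)\big).$$

*Proof.* These sets are disjoint. We divide them into three groups.

1. *At least a third of $A$ is small.* The members of $A$ were open at level $b$. Each small member therefore has $Kb\le n_mh_m\lesssim\rho H_m$. By (6), these sets contribute $O(\rho\Lambda)$.

2. *$A=\{m,M\}$ with $m$ large.* There is at most one such set. By (7), $\gamma_m^2\le4v(A)$. Proposition A.3 then gives $Kb=\widetilde O(\rho n_m\gamma_m^{-2})=\widetilde O(\rho\Lambda)$.

3. *All other sets.* The large members of $A$ form a set $A'$ with $|A'|\ge2|A|/3$. Thus $|A'|\ge2$ and $v(A')\le\frac32v(A)=\widetilde O(1/b)$. Every large cluster has $n_m\ge\lceil K/\rho\rceil$, so listing each $A'$ that many times gives a packing. These sets contribute $\widetilde O(\rho D)$. ∎

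**Cost of the second phase.** Computing the $h_m$ costs $O(\Lambda)$. The rest has three parts.

(a) *Certify$(m)$, and agents processed before it returns.* The procedure costs at most $n_mh_m$ and at most $\widetilde O(KV_m)$. While it is unfinished, $u_mh_m=\widetilde O(KV_m)$. Each agent of the cluster costs $O(h_m)$ and increments $u_m$. The total is $\widetilde O(W_m)$.

(b) *Reference values, and the remaining agents that are not regular.* Let $\beta_m$ be the highest level that $m$ ever has. Search reads its reference values only while it is open, at scales with $4^s\le b_m$. These cost $O(\min\{n_mh_m,K\beta_m\})$.

An agent of cluster $m$ in this part is processed with $u_mh_m<K\beta_m$. Together, these agents cost the same order.

If $m$ is never in a stuck set, then $\beta_m=\widetilde O(V_m)$ and this cost is $\widetilde O(W_m)$. Otherwise $\beta_m=4b$ for some stuck set containing $m$. Proposition A.7, summed over $(j,b)$, bounds the total for those clusters by $\widetilde O(\rho(\Lambda+D))$.

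(c) *Regular agents.* They cost $\widetilde O(\Lambda+D)$, by Propositions A.4 and A.6 and (8).

With (9), the second phase costs $\widetilde O(\rho(\Lambda+D))$. Each part also costs $O(n_mh_m)$ for cluster $m$, which gives the alternative bound $O(NM/\eta^2)$.

**Cost of the third phase.** If $Y$ is accurate, all checks pass. Elimination on the representatives costs $O(\sum_mH_m)$. A cluster with a certificate costs
$$\lesssim\min\{n_mh_m,(n_m+M)\,\mathrm{cost}(C_m)\}=\widetilde O(n_mV_m+W_m).$$
A cluster without one costs $O(n_mh_m)$. This is $\widetilde O(W_m)$, because Certify$(m)$ did not finish within $n_mh_m$. So the phase costs $\widetilde O(\rho\Lambda)$, and also $O(\sum_mH_m+NM/\eta^2)$.

All the events used hold together with probability at least $1-0.01-0.04-0.01-0.1>3/4$. Proposition A.2 gives (3) and (4). ∎

### A.6 Proof of Theorem 6.1

Assume $\bar T(\mathcal A,\nu)<\infty$. *Symmetrize* $\mathcal A$ by first relabeling the agents uniformly at random. The result is $\delta$-PC. On every relabeling of $\nu$, an agent of cluster $m$ pulls arm $k$ the same expected number of times $t_{m,k}$. With $t_m=\sum_kt_{m,k}$, we have $\bar T=\sum_mn_mt_m$. Put $\kappa=\log\frac1{2.4\delta}>1$.

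**The verification term.** We apply (5) to the event that the algorithm stops with the correct answer for $\nu$. Ties in the alternatives below are broken by arbitrarily small perturbations.

First, in all agents of cluster $m$, move arm $k$ by just over $\Delta_{m,k}$ so that the best arm changes. This gives $n_mt_{m,k}\Delta_{m,k}^2\ge2\kappa$.

Next fix $m\ne m'$. Define $\mu'_k=\mu_{m',k}$ if $t_{m,k}\le n_{m'}t_{m',k}$, and $\mu'_k=\mu_{m,k}$ otherwise. Give the vector $\mu'$ to all of cluster $m'$ and to one agent of cluster $m$. The instance is admissible. These agents now share a best arm, so the answer for $\nu$ is wrong. Hence
$$\sum_k\min\{t_{m,k},n_{m'}t_{m',k}\}\,d_k(m,m')^2\ge2\kappa.$$
So $t/(2\kappa)$ satisfies (1) and (2), and $\bar T\ge2\kappa\Lambda$.

**The search term.** Summing the next proposition over a packing gives $\bar T\ge D/8000$.

**Proposition A.8.** For every $A\subseteq[M]$ with $|A|\ge2$,
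$$\sum_{m\in A}t_m\ge\frac{|A|}{8000\,v(A)}.$$

*Proof.* Write $g=|A|$ and $v=v(A)$. If $g<50$, swap two agents from different clusters $m,m'\in A$. By (5) and (7), $(t_m+t_{m'})gv\ge\kappa$, which suffices. Assume $g\ge50$ and put $\lambda=4000v$.

*One agent.* Suppose an agent's cluster is drawn from a distribution $p$ on $A$. Let $\Phi(p)$ be the supremum, over all strategies that pull its arms and then guess its cluster, of
$$\mathbb E\big[\mathbf 1\{\text{correct guess}\}\,e^{-\lambda T}\big].$$
A strategy may guess at once, or pull arm $k$ and continue. Hence
$$\Phi(p)\ge\max_mp_m,\qquad\Phi(p)\ge e^{-\lambda}\,\mathbb E[\Phi(p')\mid p,k],\tag{10}$$
where $p'$ is the posterior after that pull.

We claim that $\Phi(\mathrm{Unif}(A))\le e^{-3}$. Fix a strategy, and let $E_m$ be the event that it guesses $m$ within $5/\lambda$ pulls. Let $\mathbb P_0$ be its law under the mean vector $g^{-1}\sum_{m\in A}\mu_m$. The events are disjoint, so the average of $\mathbb P_0(E_m)$ is at most $1/g$.

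Apply (5) from $\mathbb P_0$ to each $\mathbb P_m$, with the strategy truncated at $5/\lambda$ pulls. The left side averages to at most $5v/(2\lambda)$. Pinsker's and Jensen's inequalities give
$$\frac1g\sum_{m\in A}\mathbb P_m(E_m)\le\frac1g+\sqrt{\frac{5v}{4\lambda}}<0.038.$$
Longer runs contribute at most $e^{-5}$ to the payoff, and $0.038+e^{-5}<e^{-3}$.

*Independent agents.* Choose a set $G$ with one agent from each cluster in $A$. Redraw their clusters independently and uniformly from $A$, keeping all other agents fixed, and run the symmetrized algorithm.

The posterior at time $t$ is a product $\bigotimes_{i\in G}p_{i,t}$, and each pull changes at most one factor. Let $T_G(t)$ count the pulls on $G$ so far, and let $T_G$ be their final number. By (10),
$$e^{-\lambda T_G(t)}\prod_{i\in G}\Phi(p_{i,t})$$
is a nonnegative supermartingale.

Let $E$ be the event that the algorithm stops and is correct on $G$. Best arms are distinct, so at stopping the conditional probability of $E$ is at most $\prod_i\max_mp_{i,T}(m)\le\prod_i\Phi(p_{i,T})$. Optional stopping gives
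$$\mathbb E[\mathbf 1_Ee^{-\lambda T_G}]\le e^{-3g}.$$

*Permuted agents.* The redrawn clusters form a permutation of $A$ with probability $g!/g^g\ge e^{-g}$. Condition on this event. The expectation above is then at most $e^{-2g}$, so
$$\mathbb P(E,\ T_G\le g/\lambda)\le e^{-g}.$$
Under this conditioning the instance is a relabeling of $\nu$. Thus $\mathbb P(E)\ge0.9$ and $\mathbb E[T_G]=\sum_{m\in A}t_m$. It follows that $\mathbb P(T_G>g/\lambda)\ge1/2$, and $\sum_{m\in A}t_m\ge g/(2\lambda)$. ∎

### A.7 Proof of Theorem 6.3

If $\rho\le5$, apply Theorem 6.1 to the instance with the given sizes and $\mu_{m,k}=\frac14+\frac12\mathbf 1\{k=m\}$. This covers $K=2$. Assume then that $K\ge3$ and $\rho>5$. One of the two nonconstant terms of $\rho$ is at least $(\rho-1)/2>2$.

**The instances.** Fix a nonempty set $J\subseteq[M-1]$ of *hosts*. Put
$$B=64NK,\qquad\Delta=\sqrt{|J|/B},\qquad\zeta_m=\sqrt{n_m/B}.$$
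Both $\Delta$ and $\zeta_m$ are at most $1/8$.

For $m<M$, the vector $\mu_m$ equals $3/4$ on arm $m$ and $1/4$ elsewhere, except that hosts have $3/4-\Delta$ on arm $M$. The last vector depends on a host $m$ and an arm $k\notin\{m,M\}$. It is obtained from $\mu_m$ by raising arm $M$ by $2\Delta$ and arm $k$ by $\zeta_m$. The best arms are $1,\dots,M$, and $\Delta_{\min}=\Delta$.

**Claim.** If the sizes are within a factor of two of the given ones, then $\Lambda+D\lesssim B$.

*Proof.* Every pair of clusters other than $\{m,M\}$ differs by $1/2$ on some arm. All gaps are at least $3/8$, except for the two top arms of the hosts and of cluster $M$.

Start from $w=8$ everywhere. On those top arms, add $\Delta^{-2}$ divided by the cluster size. On arm $k$ of clusters $m$ and $M$, add $\zeta_m^{-2}$. This is feasible, so
$$\Lambda\lesssim NK+|J|\Delta^{-2}+n_m\zeta_m^{-2}\lesssim B.$$

In a packing, the set $\{m,M\}$ occurs at most $2n_m$ times and has $v\ge\zeta_m^2/4$. Every other set has $v\ge1/(8M)$ by (7). Hence $D\lesssim B+NM\lesssim B$. ∎

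Symmetrize $\mathcal A$. In each case below, let $t$ be its largest expected cost over the separated instances constructed with $\zeta_m>0$. We may assume $t<\infty$. On each of them, it stops correctly within $4t$ pulls with probability at least $0.65$. We apply (5) to the algorithm truncated at $4t$ pulls. By the Claim, it suffices to show that $t\gtrsim\rho B$.

**Case 1: $\theta/n_M\ge(\rho-1)/2$.** Let $j$ attain $\theta$. Then $n_j>2n_M$, so $j<M$. Take $J=[j]$.

Let $\nu_0$ use only $\mu_1,\dots,\mu_{M-1}$, with sizes $n_1+n_M,n_2,\dots,n_{M-1}$. It is admissible. For a host $m$, an arm $k\notin\{m,M\}$ and a set $Z$ of $n_M$ agents of that host, give the agents in $Z$ the corresponding vector $\mu_M$. The resulting sizes are within a factor of two of the given ones.

Let $E$ be the event that the algorithm stops within $4t$ pulls and names arm $M$ for some agent. Its probability is at most $0.1$ under $\nu_0$, and at least $0.65$ under every alternative.

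Let $y_m$ be the expected number of pulls on host $m$ under $\nu_0$, after truncation. Averaging (5) over $Z$ and $k$ gives
$$\frac{n_M}{n_m}\,y_m\max\Big\{2\Delta^2,\frac{\zeta_m^2}{2(K-2)}\Big\}\ge2(0.55)^2.$$
Thus $y_m\gtrsim(B/n_M)\min\{n_j/j,K\}$ for each host. Since $\sum_{m\in J}y_m\le4t$, we obtain $t\gtrsim B\theta/n_M\gtrsim\rho B$.

**Case 2: $\min\{n_m,K/n_m\}\ge(\rho-1)/2$ for some $m<M$.** Take $J=\{m\}$ and fix an assignment with exactly the given sizes. Let $\nu_k$ be the instance for arm $k$, and let $\nu_0$ be the same instance with $\zeta_m$ replaced by $0$. All of them have the same correct answer. Let $E$ be the event that the algorithm gives this answer within $4t$ pulls.

If $\mathbb P_{\nu_0}(E)\le0.375$, compare $\nu_0$ with each $\nu_k$, under which $E$ has probability at least $0.65$. Averaging (5) over $k$ gives $t\zeta_m^2/(K-2)\gtrsim1$, that is, $t\gtrsim BK/n_m$.

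Otherwise, compare $\nu_0$ with the admissible instance in which one agent of cluster $m$ is moved to cluster $M$. There $E$ has probability at most $0.1$. Averaging (5) over the $n_m$ choices of this agent gives $t\Delta^2/n_m\gtrsim1$, that is, $t\gtrsim Bn_m$.

In both cases, $t\gtrsim B\min\{n_m,K/n_m\}\gtrsim\rho B$. The bound on the ratio to $\mathrm{OPT}$ follows from Theorems 4.2 and 4.3. ∎
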